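# A Short Proof of Consistency for Network Dependence Testing via Half-Spaces and Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Shen and Vogelstein test whether a network is related to its nodal attributes by applying the multiscale generalized correlation (MGC) to a diffusion map. Their main theorem says that the statistic tends to zero exactly when the limiting diffusion coordinate is independent of the attribute. We derive it from two elementary lemmas about arbitrary point sets. Under dependence, Fatou's lemma keeps the global covariance away from zero. Under independence, one second-moment bound for a random permutation controls all local covariances. The proof needs no de Finetti theorem, no V-statistics and no population theory of local correlations. We also treat diffusion maps rescaled to have a nondegenerate limit. For these the equivalence holds when the limit has no distance ties, and a three-block example shows that it can fail otherwise.

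*Keywords:* distance covariance, diffusion map, multiscale generalized correlation, permutation statistic

## 1 Introduction

Network data often come with measurements on the nodes, and a first question is whether the measurements are related to the edges. The rows of an adjacency matrix are not independent observations, so the usual theory of independence tests does not apply directly. One response is to model the graph through latent positions (Fosdick and Hoff, 2015; Fuchs-Kreiss and Levin, 2025; Wen and Szabó, 2026). Lee et al. (2017) instead embed the nodes by a diffusion map (Coifman and Lafon, 2006) and compare the embedding with the attributes by MGC. Their Theorem 2 asserts that this procedure is consistent.

Their proof first shows that the embedding is exchangeable and appeals to de Finetti's theorem. It then uses the Fourier representation of distance covariance (Székely et al., 2007) and a law of large numbers for V-statistics, transferred to exchangeable sequences. The step from distance correlation to MGC is a citation. That step is developed in Shen et al. (2020), which constructs population local correlations, proves their continuity in the scale, and shows that the sample versions converge uniformly. The journal version (Lee et al., 2019) also goes through exchangeability, and we know of no other proof.

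We replace this chain, including the cited parts, by two lemmas. The first writes the sample distance covariance as an integral of squares. Only a lower bound is needed, so Fatou's lemma takes the place of the limit theory. The second observes that the neighborhood truncations of a matrix have orthogonal increments. A bounded number of scales therefore approximates all scales to a given accuracy, with or without ties.

The ingredients are classical. The half-space formula and the triangle-inequality bound on centered distances are in Lyons (2013), and Janson (2019) proves general continuity theorems for distance covariance. Second moments of double-indexed permutation statistics go back to Daniels (1944) and Mantel (1967), and Friedman and Rafsky (1983) used them for neighbor graphs. Reducing a monotone family to a finite grid is the device behind the Glivenko–Cantelli theorem. Our contribution is to combine these so that no limiting local correlation has to be identified.

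Section 2 defines the statistic. Section 3 makes the statement precise and gives the results, and Section 4 shows that one stronger reading of the statement is false. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Diffusion Maps

Let $\mathbf A$ be an $n\times n$ adjacency matrix with nonnegative entries. Form $\widetilde{\mathbf K}$ by dividing each nonzero row of $(\mathbf A+\mathbf A')/2$ by its sum. This matrix is substochastic and similar to a symmetric matrix, so its eigenvalues lie in $[-1,1]$. Fix positive integers $t$ and $q$. Using the $q$ leading eigenvalues $\lambda_j$ and unit eigenvectors $\phi_j$, put

$$\mathbf u_i=h_n\big(\lambda_1^t\phi_1(i),\dots,\lambda_q^t\phi_q(i)\big),\qquad 0<h_n\le\sqrt n .$$

Lee et al. (2017) take $h_n=1$. We allow larger factors because unit eigenvectors shrink to zero on average. The only property of $\mathbf U=\{\mathbf u_i\}$ that we use is

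$$m_U:=\frac1n\sum_i\|\mathbf u_i\|^2\le \frac{q h_n^2}{n}\le q. \tag{1}$$

For the attributes $\mathbf X=\{\mathbf x_i\}\subset\mathbb R^{q_x}$, write $m_X=n^{-1}\sum_i\|\mathbf x_i\|^2$.

### 2.2 Distance-Based Correlations

We regard an $n\times n$ matrix as a random variable by choosing its index $(i,j)$ uniformly. Then $\|\cdot\|_2$ denotes the root mean square of the entries, and $\operatorname{cov}$ denotes covariance.

Let $\mathbf C_{ij}=\|\mathbf u_i-\mathbf u_j\|$ have row means $c_i$ and overall mean $\bar c$, and put $\tilde{\mathbf C}_{ij}=\mathbf C_{ij}-c_i-c_j+\bar c$. The triangle inequality gives $|\mathbf C_{ij}-c_j|\le c_i$, and averaging over $j$ gives $|c_i-\bar c|\le c_i$. Hence

$$|\tilde{\mathbf C}_{ij}|\le 2\min(c_i,c_j),\qquad \frac1n\sum_i c_i^2\le\|\mathbf C\|_2^2\le 2m_U,\qquad \|\tilde{\mathbf C}\|_2^2\le 8m_U. \tag{2}$$

The rank of $\mathbf u_i$ as a neighbor of $\mathbf u_j$ is $r_{ij}=1+\#\{m:\mathbf C_{mj}<\mathbf C_{ij}\}$. Put $\tilde{\mathbf C}^k_{ij}=\tilde{\mathbf C}_{ij}I(r_{ij}\le k)$, and define $\mathbf D$, $d_i$, $\tilde{\mathbf D}$, $\tilde{\mathbf D}^l$ from $\mathbf X$ in the same way. The local covariances and their largest magnitude are

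$$\mathrm{dCov}_n^{kl}=\operatorname{cov}(\tilde{\mathbf C}^k,\tilde{\mathbf D}^l),\qquad M_n(\mathbf U,\mathbf X)=\max_{1\le k,l\le n}|\mathrm{dCov}_n^{kl}|.$$

The local correlation $\mathrm{dCorr}_n^{kl}$ is this covariance divided by the two standard deviations. It is set to $0$ if either variance is below a preset cutoff $\epsilon>0$.

Lee et al. (2017) leave the details of MGC to their companion work. We take the subtraction of means and the cutoff from Shen et al. (2020), and Section 3.3 explains why both are needed.

The MGC statistic $\rho^*$ is a smoothed maximum. Shen et al. (2020) take the largest connected set of scales whose correlations exceed both a threshold and $\mathrm{dCorr}_n^{nn}$. They maximize over this set if it has at least $2n$ elements, and return $\mathrm{dCorr}_n^{nn}$ otherwise. We allow any rule for which, as for theirs,

$$\mathrm{dCorr}_n^{nn}\le\rho^*\le\max_{k,l}\mathrm{dCorr}_n^{kl},\qquad\text{and hence}\qquad|\rho^*|\le M_n/\epsilon. \tag{3}$$

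## 3 Network Dependence Testing

### 3.1 The Test and the Latent Pair

The test computes $\rho^*$ from $(\mathbf U,\mathbf X)$ and recomputes it with $\mathbf X_\sigma=\{\mathbf x_{\sigma(i)}\}$ for uniformly random permutations $\sigma$. The p-value is the fraction of recomputed values that are at least $\rho^*$. Lee et al. (2017) assume:

**(C1)** The graph is sampled from an infinitely exchangeable graph.

**(C2)** The $\mathbf x_i$ are i.i.d. with finite second moment.

Their theorem concerns a *latent pair* $(u,x)$, whose characteristic function enters their proof as the limit of the empirical ones. Its law $P$ is thus the weak limit, in probability, of

$$P_n=\frac1n\sum_i\delta_{(\mathbf u_i,\mathbf x_i)}.$$

As in de Finetti's theorem, $P$ may be random. We say that $u$ is independent of $x$ if $P$ is almost surely a product measure.

The coordinates $\mathbf u_i$ change with $n$, so the statement can be read in several settings.

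**(S1)** *The printed normalization.* Here $h_n=1$, with no further assumption. By (1) and the strong law, the latent pair exists and $u=0$.

**(S2)** *The model used in the original proof.* Given $P$, the pairs $(\mathbf u_i,\mathbf x_i)$ form an i.i.d. sequence with law $P$ and finite second moments. The $\mathbf u_i$ may be any such vectors, and (1) is not required.

**(S3)** *Rescaled maps with a tie-free limit.* Any $h_n\le\sqrt n$ is allowed. The latent pair exists, $u$ is tie-free, and $x$ is tie-free or takes finitely many values.

We call $u$ tie-free if $\|u-u'\|\ne\|u''-u'\|$ almost surely for independent copies $u',u''$ given $P$. Any variable with a density is tie-free.

### 3.2 Theoretical Properties

Let $\mu$ be the measure on half-spaces $S=\{v\in\mathbb R^q:\langle a,v\rangle\le s\}$ under which $a$ is standard Gaussian and $s$ has $\sqrt{\pi/2}$ times Lebesgue measure. Let $\nu$ be its analogue in $\mathbb R^{q_x}$. For $(u,x)\sim P$ put

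$$V(u,x)=4\iint \operatorname{Cov}_P\big(I(u\in S),I(x\in T)\big)^2\,d\mu(S)\,d\nu(T).$$

Both lemmas concern nonrandom point sets. The first handles dependence.

**Lemma 1.** *If $P_n\to P$ weakly, then $\liminf_n \mathrm{dCov}_n^{nn}\ge V(u,x)$. Moreover $V(u,x)>0$ unless $u$ and $x$ are independent.*

The second handles independence, at all scales at once.

**Lemma 2.** *For any point sets $\mathbf U,\mathbf X$ of size $n\ge4$ and a uniformly random permutation $\sigma$,*

$$E\,M_n(\mathbf U,\mathbf X_\sigma)\le 56\,\sqrt{m_Um_X}\;n^{-1/12}.$$

These two lemmas give Theorem 2 of Lee et al. (2017), without using (C1). The extension to (S3) needs one more short lemma, stated in the appendix.

**Theorem 1.** *Assume (C2). In each of the settings (S1)–(S3), and for every sufficiently small cutoff $\epsilon$,*

$$\rho^*\to0\ \text{ in probability}\quad\Longleftrightarrow\quad u\text{ is independent of }x.$$

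*More precisely:*

*(a) The implication $\Rightarrow$ holds whenever the latent pair exists. If $P$ is nonrandom and not a product, then $\rho^*$ is bounded away from zero in probability for every $\epsilon<\min\{V(u,u),V(x,x)\}$.*

*(b) In (S1)–(S3), the implication $\Leftarrow$ holds for every $\epsilon>0$.*

*(c) If $\mathbf A$ is independent of $\mathbf X$, then $\rho^*=O_P(n^{-1/12})$ for every $\epsilon>0$ and $h_n\le\sqrt n$, whether or not a latent pair exists.*

The conclusions carry over to the test itself and to the other implementations of MGC.

**Corollary 1.** *(1) Under the conditions of the second sentence of Theorem 1(a), the p-value tends to $0$ in probability, for any number of permutations.*

*(2) Theorem 1 also holds with the unbiased centering of mCorr (Székely and Rizzo, 2014), and with the column centering of Shen et al. (2020).*

### 3.3 Discussions

Neither convention from Section 2.2 can be dropped. If means are not subtracted, local covariances need not vanish under independence. For independent fair signs $u$ and $x$, the average of $\tilde{\mathbf C}^1_{ij}\tilde{\mathbf D}^1_{ij}$ tends to $1/4$.

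Without the cutoff, $\rho^*$ does not depend on $h_n$ and the printed statement is false. Take the graph of Section 4 with $\mathbf x_i=I(z_i=3)$. Then $\mathrm{dCorr}_n^{nn}\to1$, although $h_n=1$ makes $u$ constant. With the cutoff, the statement in (S1) is true but degenerate, since both sides always hold. Its substance lies in the other settings and in parts (a) and (c).

Parts (a) and (c) also cover many limits with atoms. Suppose the pairs $(z_i,\mathbf x_i)$ of block labels and attributes are i.i.d., and the edges are drawn from the labels using independent randomness. If $u$ is a one-to-one function of the label, then independence of $u$ and $x$ makes $\mathbf A$ independent of $\mathbf X$. The equivalence follows.

## 4 A Block Model Example

One might hope that (C1) and (C2) alone give the equivalence for rescaled maps. They do not, because ranks can detect differences between nodes that vanish in the limit. The following example plays no role in the proof of Theorem 1.

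Let the $z_i$ be i.i.d. on $\{1,2,3\}$ with probabilities $(18,1,1)/20$, and define a weighted graph with loops by

$$\mathbf A_{ij}=W_{z_iz_j},\qquad W=\begin{pmatrix}2&1&1\\1&19&1\\1&1&57\end{pmatrix}.$$

Let $\mathbf x_i=0$ on block 1 and $\mathbf x_i=1$ on block 2. On block 3, let the $\mathbf x_i$ be independent Bernoulli$(1/19)$ variables. Take $q=2$, $h_n=\sqrt n$ and any $t$, with ranks as in Section 2.2. Conditions (C1) and (C2) hold.

**Proposition 1.** *In this model, with eigenvector signs fixed, the latent pair exists and $u$ is independent of $x$. Yet for every sufficiently small $\epsilon$, $\rho^*$ is bounded away from zero in probability. This holds for the plain maximum, and for the smoothed maximum with any threshold tending to zero.*

## 5 Conclusion

Consistency of the diffusion-map test follows from a lower bound on the global covariance and a permutation bound on the local ones. Neither depends on how the embedding was built, so the argument applies to any embedding with bounded mean square.

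The example shows that independence in the limit is weaker than independence of the graph and its attributes, and that MGC can see the difference. We have not optimized the rate. Nor do we claim that $\rho^*$ has a limit under dependence, which the equivalence does not require.

## A Proofs

**Proof of Lemma 1.** For standard Gaussian $a$ we have $E|\langle a,v\rangle|=\sqrt{2/\pi}\,\|v\|$. Integrating first over $s$ therefore gives

$$\mathbf C_{ij}=\int\big(f_i(S)-f_j(S)\big)^2d\mu(S),\qquad f_i(S)=I(\mathbf u_i\in S)-\frac1n\sum_m I(\mathbf u_m\in S).$$

Double centering removes the terms $f_i^2$ and $f_j^2$, so $\tilde{\mathbf C}_{ij}=-2\int f_if_j\,d\mu$. Likewise $\tilde{\mathbf D}_{ij}=-2\int g_ig_j\,d\nu$, with $g_i$ defined from $\mathbf X$. Both matrices have mean zero, so

$$\mathrm{dCov}_n^{nn}=4\iint\Big(\frac1n\sum_i f_i(S)g_i(T)\Big)^2d\mu(S)\,d\nu(T).$$

The inner average is the covariance of the two indicators under $P_n$. Each projection of $u$ or $x$ has at most countably many atoms, so almost every $S$ and $T$ has a $P$-null boundary. For these the covariance converges to its value under $P$, and Fatou's lemma gives the inequality.

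Suppose $V(u,x)=0$. For almost every $(a,b)$, the joint distribution function of $(\langle a,u\rangle,\langle b,x\rangle)$ then factorizes almost everywhere, and hence everywhere by right continuity. Thus

$$Ee^{\mathrm i\langle a,u\rangle+\mathrm i\langle b,x\rangle}=Ee^{\mathrm i\langle a,u\rangle}\,Ee^{\mathrm i\langle b,x\rangle}$$

for almost every $(a,b)$, and by continuity for all $(a,b)$. So $u$ and $x$ are independent. ∎

**Proof of Lemma 2.** The claim is trivial if $m_Um_X=0$. Rescaling preserves ranks, so we may assume $8m_U=8m_X=1$. Then $\|\tilde{\mathbf C}\|_2,\|\tilde{\mathbf D}\|_2\le1$ by (2). Permuting $\mathbf X$ replaces $G=\tilde{\mathbf D}^l$ by $G_\sigma=(G_{\sigma(i)\sigma(j)})$.

*One scale.* Let $F$ be $\tilde{\mathbf C}^k$ minus its mean, and put

$$\gamma_{iji'j'}=E\big[G_{\sigma(i)\sigma(j)}G_{\sigma(i')\sigma(j')}\big].$$

By (2), $EG_{\sigma(i)\sigma(j)}^2\le4Ed_{\sigma(i)}^2\le1$, so $|\gamma_{iji'j'}|\le1$. On quadruples of distinct indices, $\gamma_{iji'j'}$ takes a single value $\gamma$. The other quadruples make up a fraction at most $6/n$ of the total. Since the entries of $F$ sum to zero, we may subtract $\gamma$ and then apply Cauchy–Schwarz:

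$$E\operatorname{cov}(F,G_\sigma)^2=\frac1{n^4}\sum_{i,j,i',j'}F_{ij}F_{i'j'}(\gamma_{iji'j'}-\gamma)\le\|F\|_2^2\cdot2\sqrt{6/n}\le\frac5{\sqrt n}. \tag{4}$$

*All scales.* The truncations are nested, so for $k\le k'$,

$$\|\tilde{\mathbf C}^{k'}-\tilde{\mathbf C}^k\|_2^2=\|\tilde{\mathbf C}^{k'}\|_2^2-\|\tilde{\mathbf C}^k\|_2^2 .$$

Cut $[0,1]$ into $N$ equal intervals. For each interval that contains some $\|\tilde{\mathbf C}^k\|_2^2$, select one such $k$. Every $\tilde{\mathbf C}^k$ is then within $N^{-1/2}$ of a selected matrix. Do the same for $\tilde{\mathbf D}^l$.

Permutations preserve $\|\cdot\|_2$. So for every $\sigma$, each local covariance is within $2N^{-1/2}$ of one of at most $N^2$ selected covariances. Bound the largest selected one by the square root of their sum of squares, and use (4):

$$E\,M_n(\mathbf U,\mathbf X_\sigma)\le2N^{-1/2}+\sqrt5\,Nn^{-1/4}.$$

For $N=\lceil n^{1/6}\rceil$ this is at most $7n^{-1/12}$. Undoing the rescaling multiplies it by $8\sqrt{m_Um_X}$. ∎

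**Proof of Theorem 1.** The following lemma is used only for (S3).

**Lemma 3.** *Consider nonrandom point sets with $m_U,m_X$ bounded and $P_n$ converging weakly to a product law. Suppose $u$ is tie-free, and either $x$ is tie-free or all $\mathbf x_i$ lie in a fixed finite set. Then $M_n\to0$.*

By (1) and the strong law, $B=\sup_n\max(m_U,m_X)$ is almost surely finite. When the latent pair exists, every subsequence has a further subsequence along which $P_n\to P$ almost surely. Our claims are in probability, so it suffices to argue along these.

(a) If $P$ is not a product, then neither $u$ nor $x$ is constant, so neither is independent of itself. By Lemma 1, the numbers $V(u,x)$, $V(u,u)$ and $V(x,x)$ are all positive.

Consider the event that $P$ is not a product and $\epsilon<\min\{V(u,u),V(x,x)\}$. Under dependence it has positive probability for all small $\epsilon$, and it is certain in the nonrandom case of the statement. On this event, Lemma 1 applied to $(\mathbf U,\mathbf U)$ and $(\mathbf X,\mathbf X)$ shows that both global variances eventually exceed $\epsilon$. They are at most $8B$ by (2). Hence (3) and Lemma 1 give

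$$\liminf\rho^*\ge V(u,x)/(8B)>0 .$$

(c) Let $\sigma$ be independent of the data. The $\mathbf x_i$ are i.i.d. and independent of $\mathbf U$, so $(\mathbf U,\mathbf X_\sigma)$ has the same law as $(\mathbf U,\mathbf X)$. Lemma 2 and Markov's inequality, applied conditionally on the data, give $M_n=O_P(n^{-1/12})$. Now use (3).

(b) In (S2), given a product law $P$, the $\mathbf x_i$ are i.i.d. and independent of $\mathbf U$, so the proof of (c) applies. In (S1), inequalities (1) and (2) give $M_n\le8\sqrt{qB/n}\to0$. In (S3), Lemma 3 gives $M_n\to0$. In each case (3) finishes the proof. ∎

**Proof of Lemma 3.** Let $(k_n,l_n)$ attain $M_n$. It suffices to treat a subsequence on which $k_n/n\to\alpha$ and $l_n/n\to\beta$. By Skorokhod's representation theorem, there are indices $I=I_n$, uniform on $\{1,\dots,n\}$, with $(\mathbf u_I,\mathbf x_I)\to(u,x)$ almost surely. Let $J=J_n$ be an independent copy of this sequence, with limit $(u',x')$.

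Bounded second moments give $E\|\mathbf u_I-u\|\to0$. Hence $c_i-E\|\mathbf u_i-u\|\to0$ uniformly in $i$, and $\bar c$ converges. So $\tilde{\mathbf C}_{IJ}$ converges almost surely to a function of $(u,u')$.

The number $(r_{IJ}-1)/n$ is the conditional probability that a third independent copy is strictly closer to $\mathbf u_J$ than $\mathbf u_I$ is. Since $u$ is tie-free, bounded convergence shows that it tends almost surely to

$$R=\Pr\big(\|u''-u'\|<\|u-u'\|\ \big|\ u,u'\big).$$

Given $u'$, the distance $\|u-u'\|$ has no atoms. So $R$ is uniform on $[0,1]$, and $R\ne\alpha$ almost surely. Thus $\tilde{\mathbf C}^{k_n}_{IJ}$ also converges almost surely to a function of $(u,u')$.

If $x$ is tie-free, $\tilde{\mathbf D}^{l_n}_{IJ}$ converges to a function of $(x,x')$ in the same way. In the finite case, $(\mathbf x_I,\mathbf x_J)=(x,x')$ eventually, and the set of retained pairs of values is constant along a further subsequence. So the same conclusion holds.

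The two limits are independent. By (2), the two entries and their product are dominated by $2c_I$, $2d_J$ and $4c_Id_J$, which are bounded in $L^2$. They are therefore uniformly integrable, and the covariance tends to $0$. ∎

**Proof of Corollary 1.** (1) Suppose $\rho^*>0$. By (3), Lemma 2 and Markov's inequality, the expected p-value given the data is at most $56Bn^{-1/12}/(\epsilon\rho^*)$. This tends to $0$ in probability by Theorem 1(a).

(2) Both variants set the diagonal to zero and average over $i\ne j$. Replacing the divisor $n^2$ by $n(n-1)$ changes covariances by $O(B/n)$.

The unbiased centering has off-diagonal entries

$$\mathbf C_{ij}-\frac n{n-2}(c_i+c_j)+\frac{n^2}{(n-1)(n-2)}\,\bar c .$$

By (2), it is within $O(\sqrt{B/n})$ of $\tilde{\mathbf C}$ in $\|\cdot\|_2$. All local covariances and variances thus change by $O(B/\sqrt n)$, which does not affect the proof.

The column centering has off-diagonal entries $\mathbf C_{ij}-\frac n{n-1}c_j$, and the second matrix in each covariance or variance is transposed. Each entry is the average of $\mathbf C_{ij}-\mathbf C_{mj}$ over $m\ne j$, so it is at most $2c_i$ in magnitude. The transposed attribute entry is at most $2d_j$. With these bounds, the proofs of Lemmas 2 and 3 apply unchanged.

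Expanding the product shows that the global covariance for this variant equals

$$\frac1{n^2}\sum_{i,j}\mathbf C_{ij}\mathbf D_{ij}-\frac2n\sum_ic_id_i+\bar c\,\bar d+O(B/n)=\mathrm{dCov}_n^{nn}+O(B/n).$$

The same holds for the global variances, so the proof of Theorem 1(a) applies as well. ∎

**Proof of Proposition 1.** Let $n_1,n_2,n_3$ be the block sizes. Eigenvectors of $\widetilde{\mathbf K}$ with nonzero eigenvalue are constant on blocks. They come from the $3\times3$ matrix

$$Q_{ab}=\frac{W_{ab}n_b}{\sum_cW_{ac}n_c},\qquad Q\to\frac1{76}\begin{pmatrix}72&2&2\\36&38&2\\18&1&57\end{pmatrix}\quad\text{almost surely.}$$

The limit has simple eigenvalues $1$, $55/76$, $36/76$, with eigenvectors $(1,1,1)$, $(2,2,-19)$, $(1,-18,0)$. So $u$ takes two values, at some distance $\Delta>0$, according to whether $z=3$. In both cases $x$ is Bernoulli$(\theta)$ with $\theta=1/19$. Hence $u$ and $x$ are independent.

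If the second eigenvector of $Q$ agrees on blocks 1 and 2, subtracting its first two equations gives $Q_{13}=Q_{23}$, that is, $n_1=18n_2$. By the central limit theorem, this event has probability tending to $0$. So with probability tending to $1$, the blocks occupy three distinct points, with blocks 1 and 2 closest together.

Consider the square of scales $0.11n\le k,l\le0.89n$. Counting ranks shows that, with probability tending to $1$, the following holds throughout the square:

- $\tilde{\mathbf D}^l$ deletes exactly the entries with $(\mathbf x_i,\mathbf x_j)=(1,0)$.
- $\tilde{\mathbf C}^k$ deletes exactly the entries with $(z_i,z_j)\in\{(3,1),(3,2),(2,1)\}$, together with $(2,3)$ if block 1 is nearer to block 3 than block 2 is.

Put $\eta=1/20$ and $\kappa=2\theta^2(1-\theta)^2$. Up to uniformly vanishing errors,

$$\tilde{\mathbf C}_{ij}=-2\Delta\big(I(z_i=3)-\eta\big)\big(I(z_j=3)-\eta\big),\qquad\tilde{\mathbf D}_{ij}=-2(\mathbf x_i-\theta)(\mathbf x_j-\theta),$$

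and $\tilde{\mathbf D}^l$ has mean $-\kappa$. We compute the limiting covariance with $\tilde{\mathbf D}^l$ one deletion at a time.

- Deleting $(3,1)$ and $(3,2)$ leaves a function of $(u,u')$, whose covariance is $0$ by independence.
- The pairs $(2,1)$ have frequency $0.045$. On them $\tilde{\mathbf C}=-2\Delta\eta^2$ and $\tilde{\mathbf D}^l+\kappa=\kappa$, so deleting them adds $0.09\Delta\eta^2\kappa$.
- On the pairs $(2,3)$, $\tilde{\mathbf C}$ is a positive constant and $\tilde{\mathbf D}^l+\kappa$ has mean $\kappa-\kappa/\theta<0$. Deleting them can only increase the covariance.

Thus $\mathrm{dCov}_n^{kl}\ge0.09\Delta\eta^2\kappa-o_P(1)$ uniformly on the square. The local variances are bounded above by (2), and hence bounded below on the square by Cauchy–Schwarz. For small $\epsilon$, the local correlations there therefore exceed a positive constant with probability tending to $1$. This settles the plain maximum.

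The displayed entries and independence also give $\mathrm{dCorr}_n^{nn}\to0$. The square is connected and eventually contains more than half of all scales, since $0.78^2>1/2$. It therefore lies in the component chosen by the smoothing rule, which settles the smoothed maximum. ∎
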